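# Minimax Confidence Bounds for Trace-Polynomial Estimation from Classical Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $\operatorname{tr}p(P\rho P)$ can be estimated from $N$ global Clifford shadows with failure probability $\delta$. Here $\rho$ is a $d$-dimensional state, $P$ is a fixed projector of rank $s$, $P\rho P\preceq\Delta P$, and $p$ is a polynomial of fixed degree $L$. Our lower and upper bounds agree up to a factor depending only on $L$, for every $N$ and every $\delta\le1/8$. The lower bound assumes that $s\ge4L$, that $4s/d^2\le\Delta\le1$, and that $p$ has no linear term if $s>d/2$. For unrestricted states, $k\ge2$ and $s\ge4k$, estimating the $k$th moment to a small additive error $\varepsilon$ takes order

$$
\frac t{\varepsilon^2}+s\min\Big\{\Big(\frac t{\varepsilon^2}\Big)^{1/k},\ \varepsilon^{-2/(k-1)}\Big\},\qquad t=\log(1/\delta),
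$$

shadows. We give examples in which the minimax error tends to zero, while the complete U-statistic and its median over any odd number of equal batches have constant error. The main lower bound rests on a general result for independent sampling from a finite set. A test with error $\delta$ on $N$ observations yields a statistic of $4N$ observations whose variance is at most one under every distribution, and whose means under the two hypotheses differ by at least $\sqrt{\min(t,N)}/12$.

## 1 Introduction

A sample of classical shadows is meant to answer many questions about one quantum state [HKP20]. Simultaneous validity requires a small failure probability for each answer, so the dependence on that probability is part of the cost of the method. For linear observables it is handled by a median over batches. Huang, Kueng and Preskill treat quadratic functionals in the same way, with a U-statistic inside each batch.

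Fix a projector $P$ of rank $s$, write $A=P\rho P$, and consider the target

$$
\operatorname{tr}p(A)=\sum_{k=1}^La_k\operatorname{tr}(A^k).
$$

Song [So26a] compared two unbiased estimators of it. Averaging a product kernel over disjoint batches gives each Hoeffding component a variance factor $N^{-1}$, whereas the complete U-statistic gives the component of order $j$ a factor $N^{-j}$. Song's higher-order bounds depend on the ambient dimension. The dimension-free bound $\zeta_{j,k}\le(3s)^j\Delta^{2(k-j)}$ on the component variances has since been reported in [Se26, §10.30.36].

These results leave two questions. The first is whether some other estimator has a smaller risk. The second arises because the variance calculation favors a single batch, while the usual confidence argument needs about $t=\log(1/\delta)$ batches. What is the best possible error at a given confidence level?

Earlier work covers parts of this picture. Pelecanos, Tan, Tang and Wright [PTTW25] bound the variance of moment estimators under the uniform measurement. Liu [Li26] and Lee and Wadhwa [LW26] find optimal copy complexities for moments and purity when the single-copy measurements may be chosen freely. Their results are at constant confidence. Song [So26b, So26c] proves risk lower bounds for the full von Neumann entropy under a fixed measurement.

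At high confidence, the robust U-statistics of Joly and Lugosi [JL16] give error $O\{(st/N)^{k/2}\}$ when $A=0$. Helsen and Walter [HW23] show that linear Clifford shadow estimators can have heavy tails. In classical identity testing, repetition followed by a majority vote is known to be suboptimal [DGPP18]. General tools for high-confidence lower bounds are developed in [MVS24, Ki26].

We answer both questions at fixed degree, under the conditions of Theorem 3.1. The degenerate part of the error for $\operatorname{tr}(A^k)$ turns out to be

$$
(s/N)^{k/2}\sqrt{\min\{t,N/s\}}.
$$

It grows like $\sqrt t$ at every degree and stops growing at $t=N/s$. At constant confidence, the lower bound shows that the clipped complete U-statistic has the optimal mean squared error when $\Delta\le1/s$. At high confidence, neither this statistic nor its batchwise median is optimal in general.

The main difficulty is in the lower bound. The hard hypotheses are mixtures with matching moments, and both can be far from any common product distribution. Changing a few eigenvalues at a time bounds their total variation distance. That bound becomes vacuous when it reaches one, so it does not detect the dependence on $\delta$. We show that an accurate test can be replaced by a statistic with bounded variance under all distributions. The mean of this statistic can then be followed along an arbitrarily long chain of hypotheses.

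Section 2 fixes notation, and Section 3 states the minimax theorem. Section 4 gives the lower-bound method, and Section 5 treats batched and complete statistics. Section 6 describes an optimal estimator. Section 7 applies the results to the entropy functional of [So26a]. Full proofs are in the Supplementary Material.

## 2 Shadow model and minimax quantiles

Let $d=2^q$, and let $\nu$ be the uniform distribution on the pure stabilizer states of $\mathbb C^d$. A global Clifford measurement of $\rho$ returns a stabilizer state $\phi$ with probability

$$
\mu_\rho(\phi)=d\langle\phi,\rho\phi\rangle\,\nu(\phi).
$$

Given $\phi$, the rest of the measurement record has a law that does not depend on $\rho$. We allow randomized estimators, so this part of the record can be omitted. The Clifford group is a 3-design [We16]. Thus, with $W_\pi$ denoting the permutation operators,

$$
\mathbb E_\nu(\phi\phi^*)^{\otimes j}=\frac{\sum_{\pi\in\mathfrak S_j}W_\pi}{d(d+1)\cdots(d+j-1)},\qquad j\le3.\tag{1}
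$$

The projected shadow is $Y=P\{(d+1)\phi\phi^*-I\}P$. We regard it as an $s\times s$ matrix and put $E=Y-A$. Then $\mathbb EE=0$, and every complex $s\times s$ matrix $V$ satisfies

$$
\mathbb E|\operatorname{tr}(VE)|^2\le3\|V\|_F^2,\qquad
\mathbb E\|VE\|_F^2\le3s\|V\|_F^2.\tag{2}
$$

The first inequality is the variance bound of [HKP20], applied to the Hermitian and anti-Hermitian parts of $V$. Applying it to each entry of $VE$ gives the second.

Let $h_k(Z_1,\dots,Z_k)$ be the average of $\operatorname{tr}(Z_{\pi(1)}\cdots Z_{\pi(k)})$ over permutations $\pi$. The complete U-statistic $\widehat T^U_{k,N}$ is the average of $h_k$ over all $k$-subsets of $N$ independent projected shadows.

For a real function $f$ with $f(0)=0$, the *minimax quantile* is

$$
\mathcal Q_\delta(f)=\inf\Big\{\varepsilon:\ \text{some estimator }\widehat\Phi\text{ has }
\sup_{\rho:\,A\preceq\Delta P}\Pr_\rho\{|\widehat\Phi-\operatorname{tr}f(A)|>\varepsilon\}\le\delta\Big\}.
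$$

The choice $\Delta=1$ places no restriction on the state. Throughout, $0<\delta\le1/8$ and

$$
t=\log(1/\delta),\qquad r=\min\{s,1/\Delta\},\qquad\sigma=\sqrt{s/N},\qquad\gamma=\sqrt{t/N}.
$$

Since $\operatorname{tr}A\le1$, we have $0\le\operatorname{tr}(A^k)\le r\Delta^k$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the degree.

## 3 The minimax error at fixed degree

Define

$$
R_k=\min\Big\{r\Delta^k,\ \ \gamma\sqrt r\,\Delta^{k-1}+\min\{\sqrt t\,\sigma^k,\ \sigma^{k-1}\}\Big\}.\tag{3}
$$

**Theorem 3.1 (Minimax quantile of a trace polynomial).** Let $p(x)=\sum_{k=1}^La_kx^k$ have real coefficients. Suppose that

$$
4L\le s\le d,\qquad 4s/d^2\le\Delta\le1,
$$

and that $a_1=0$ if $s>d/2$. Then, for every projector $P$ of rank $s$, every $N\ge1$ and every $0<\delta\le1/8$,

$$
\mathcal Q_\delta(p)\asymp\sum_{k=1}^L|a_k|R_k .
$$

The upper bound holds for all $1\le s\le d$, all $0<\Delta\le1$ and all $a_1$.

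The lower bound is proved in Section S2 and the upper bound in Section S4. The theorem shows in particular that cancellation between degrees cannot improve the minimax order. Setting $\Delta=1$ and solving for $N$ gives the following consequence.

**Corollary 3.2 (Sample complexity).** Let $k\ge2$ and $4k\le s\le d$. There is $\varepsilon_k>0$ such that, for $\varepsilon\le\varepsilon_k$ and $\delta\le1/8$, the number of shadows necessary and sufficient to estimate $\operatorname{tr}(A^k)$ within $\varepsilon$, with probability $1-\delta$ for every state, is of order

$$
\frac t{\varepsilon^2}+s\min\Big\{\Big(\frac t{\varepsilon^2}\Big)^{1/k},\ \varepsilon^{-2/(k-1)}\Big\}.
$$

For the purity of the whole state, with $d\ge8$, this is

$$
\frac t{\varepsilon^2}+\frac d\varepsilon\min\Big\{\sqrt t,\frac1\varepsilon\Big\}.
$$

The usual guarantee for the median of U-statistics is $t/\varepsilon^2+dt/\varepsilon$.

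**Remark 3.3 (Mean squared error).** By Markov's inequality, every estimator has worst-case mean squared error at least $\mathcal Q_{1/8}^2/8$. Suppose that Theorem 3.1 applies to $p(x)=x^k$, that $\Delta\le1/s$, and that $N\ge k$. The resulting lower bound has order

$$
\min\Big\{s^2\Delta^{2k},\ \frac{s\Delta^{2k-2}}N+\Big(\frac sN\Big)^k\Big\}.
$$

The Hoeffding variance formula and the bound in [Se26] show that $\widehat T^U_{k,N}$, clipped to $[0,s\Delta^k]$, attains this order. Hence no estimator improves the degree-two rate of [So26a] on this class, apart from clipping.

The high-confidence rate does not follow by multiplying the constant-confidence rate by $\sqrt t$. Take $k=2$, $\Delta=1$, $s\asymp N^{3/4}$ and $t\asymp N^{1/2}$. That multiplication gives a constant, whereas $R_2\asymp N^{-1/8}$.

**Remark 3.4 (The condition on the cutoff).** Some lower restriction on $\Delta$ is necessary. Let $P$ project onto the $+1$ eigenspace of a nonidentity Pauli operator, so that $s=d/2$. A fraction $1/\{2(d+1)\}$ of the stabilizer states lie in this space, and their projectors average to $P/s$. The outcome therefore lies in the range of $P$ with probability $\operatorname{tr}A/(d+1)$. Counting such outcomes estimates $\operatorname{tr}A$ with variance at most $(d+1)s\Delta/N$. For large $N$ and $\delta=1/8$, this beats $R_1^2\asymp s/N$ by an unbounded factor as $d\Delta\to0$. The threshold $s/d^2$ thus has the correct order at $s=d/2$.

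## 4 A lower bound at every confidence level

The first result of this section does not involve quantum states.

**Theorem 4.1 (From an accurate test to a bounded-variance statistic).** Let $\mathcal F_0,\mathcal F_1$ be nonempty families of distributions on a finite set $\mathcal X$, and let $\delta\le1/8$. Suppose that $\varphi:\mathcal X^N\to[0,1]$ satisfies

$$
\mathbb E_{\mu^N}\varphi\le\delta\quad(\mu\in\mathcal F_0),\qquad
\mathbb E_{\mu^N}\varphi\ge1-\delta\quad(\mu\in\mathcal F_1).
$$

Then there is $F:\mathcal X^{4N}\to\mathbb R$ such that $\operatorname{Var}_{\mu^{4N}}F\le1$ for **every** distribution $\mu$ on $\mathcal X$, and

$$
\mathbb E_{\mu_1^{4N}}F-\mathbb E_{\mu_0^{4N}}F\ge\frac{\sqrt{t\wedge N}}{12}
\qquad(\mu_0\in\mathcal F_0,\ \mu_1\in\mathcal F_1).
$$

The proof, in Section S1, first replaces the test by a positive kernel whose logarithm is Lipschitz in Hamming distance. The use of a Hamming distance here follows the reductions from robustness to privacy in [AUZ23, HKMN23]. We then take logarithms of the complete U-statistics of that kernel. The variance of each logarithm is controlled by the increase in its mean when one observation is added. These increases telescope over the sample size.

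To apply the theorem to shadows, put

$$
s'=\min\{s,d/2\},\qquad\beta=s'/d^2,\qquad c_L=1/(500L).
$$

**Proposition 4.2 (Hard pairs of spectra).** Assume $4s/d^2\le\Delta\le1$. Let $L,n\ge1$ be integers and let $0<\theta\le\Delta/2$, with $4Ln\le\min\{s,1/\theta\}$. Let $x^0,x^1\in[0,1]^L$. If $s>d/2$, assume that their coordinate sums agree. Suppose that one of the following holds.

(a) $Nn\theta^2\|x^1-x^0\|_2^2\le t/32$.

(b) For some $k\ge2$, the power sums of $x^0$ and $x^1$ agree in degrees $1,\dots,k-1$, and

$$
\theta\le c_L\sigma,\qquad n\theta^k\le(c_L\sigma)^k\sqrt{t\wedge N}.
$$

Then

$$
\mathcal Q_\delta(f)\ge\frac n2\Big|\sum_{l=1}^L\{f(\beta+\theta x_l^1)-f(\beta+\theta x_l^0)\}\Big|.
$$

Part (a) is a standard two-point bound. In part (b), the two spectra are randomly rotated, and their $n$ groups of eigenvalues are exchanged one at a time. Each exchange moves the mean of $F$ by $O\{(\theta/\sigma)^k\}$.

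Moment matching is classical in functional estimation [WY16]. Rotated moment-matched spectra appear in [FOW26, Li26], and [Li26] also interpolates between its two ensembles. The new ingredient is Theorem 4.1, which supplies the factor $\sqrt{t\wedge N}$.

## 5 Lower bounds for batched and complete statistics

Let $B\le N$ be odd. A *median of $B$ batches* applies one estimator to each of $B$ disjoint batches of size $\lfloor N/B\rfloor$ and returns the median. The batch estimator is arbitrary, and any randomization is independent across batches.

**Theorem 5.1 (Cost of taking a median).** Let $k\ge2$ and $4\le s\le d$. Suppose that a median of $B$ batches estimates $\operatorname{tr}(A^k)$ within $\varepsilon$, with probability $1-\delta$ for every state. Then

$$
\varepsilon\gtrsim\min\Big\{1,\ \frac{s\min\{B,\sqrt{Bt}\}}N\Big\}^{k/2}.
$$

With the customary choice $B\asymp t$, a small error $\varepsilon$ therefore costs at least order $st\varepsilon^{-2/k}$ shadows, however the batch estimator is chosen. One could try to avoid this cost by using few batches. For complete U-statistics, the next example rules that out.

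**Theorem 5.2 (Heavy tails on a null block).** For every $k\ge2$ there is $C_k$ with the following property. Let $P$ be diagonal in the computational basis, with $1\le s\le d-1$. Suppose that

$$
d\ge C_kN,\qquad\lfloor N/B\rfloor\ge k,\qquad t\ge3kBq^2.
$$

Then there is a state with $A=0$ for which the median of the $B$ batchwise complete U-statistics of degree $k$ is at least $1$ with probability greater than $\delta$.

The case $B=1$ is the complete U-statistic itself. When $d\asymp N$, it already fails at $t\asymp\log^2N$, although its variance at this state is $O\{(s/N)^k\}$. Clipping to $[0,1]$ does not help. As in the linear case [HW23], the cause is a rare stabilizer outcome with a large overlap. Both theorems are proved in Section S3.

**Corollary 5.3 (No choice of batch size suffices).** Let $k\ge2$, let $P$ be diagonal with $4\le s\le d-1$, and let $d\ge C_kN$. For every odd $B\le N/k$, the worst-case error over all states of the median of complete U-statistics, at confidence $1-\delta$, satisfies

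$$
\varepsilon\gtrsim\min\Big\{1,\frac{st}{Nq^2}\Big\}^{k/2}.
$$

To see this, use Theorem 5.2 if $B\le t/(3kq^2)$ and Theorem 5.1 otherwise.

For example, take $s=t=\lceil N^{2/3}\rceil$, and let $d$ be the least power of two above $C_kN$. All these estimators have error bounded away from zero. By Theorem 3.1, the minimax error has order $N^{-1/6}$.

## 6 An estimator attaining the bound

The estimator builds a matrix product one factor at a time. Before multiplying by a noisy factor, it removes the largest singular values of the current product.

Fix $j\ge1$, known $s\times s$ matrices $G_0,H,H_1,\dots,H_j$, and a number $a\ge\sigma$. Let $G^\flat$ be the matrix obtained from $G$ by setting its $\lfloor\gamma^2/a^2\rfloor$ largest singular values to zero. Ties are broken by a fixed rule, and $G^\flat=0$ if that number is at least $s$.

Put $K=8\lceil t\rceil$. Form $j$ disjoint groups of shadows, each with $K$ blocks of size $m=\lfloor N/(jK)\rfloor$. For $T\subset[K]$ with $|T|=K/2$, let $\overline Y_{i,T}$ be the mean over the blocks of group $i$ indexed by $T$. Given such sets $T_1,\dots,T_j$, define

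$$
G_i=G_{i-1}H_i+G_{i-1}^\flat(\overline Y_{i,T_i}-H).\tag{4}
$$

For a real function $g$ of $T$, put

$$
\mathsf M_Tg=\max_{S\subset[K],\,|S|=3K/4}\ \ \min_{T\subset S,\,|T|=K/2}g(T).
$$

The product estimator is $\widehat\Psi=\mathsf M_{T_1}\cdots\mathsf M_{T_j}\operatorname{Re}\operatorname{tr}G_j$.

**Proposition 6.1 (Product estimator).** Let $N\ge12jt$, and let $\lambda\ge\max\{a,\|H_1\|_{\rm op},\dots,\|H_j\|_{\rm op}\}$. Suppose that a fixed, possibly unknown, matrix $D$ satisfies

$$
\|D\|_{\rm op}\le C_0a,\qquad\|A-H-D\|_F\le C_0\gamma.
$$

Then, with probability at least $1-\delta$,

$$
\big|\widehat\Psi-\operatorname{Re}\operatorname{tr}\{G_0(H_1+D)\cdots(H_j+D)\}\big|
\le C\gamma\|G_0\|_F\lambda^{j-1},
$$

where $C$ depends only on $j$ and $C_0$.

The analysis uses subsets on which all large averages are accurate. This is the resilience idea of [SCV18], combined with a symmetrization argument as in [LM19].

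For $\Delta\le\sigma$, the proposition directly estimates $\operatorname{tr}(A^k)$. For $\Delta>\sigma$, we first compute a pilot $H$ for which $A-H$ is close in Frobenius norm to a matrix $D$ with operator norm $O(\sigma)$ and trace norm at most $2$. The term $\operatorname{tr}(D^k)$ can be estimated with error $O(\sqrt t\,\sigma^k)$, or omitted at a cost $O(\sigma^{k-1})$. These two options produce the inner minimum in (3).

The estimator uses $\delta$ and $\Delta$. We do not claim that it is computationally efficient.

## 7 Application to the small-spectrum entropy

For $-\operatorname{tr}(A\log A)$ at the cutoff $\Delta=N^{-1/2}$, Song [So26a, Corollary 7.1] obtains mean squared error $O\{(s^2+s\log^2N)/N\}$. Both terms are necessary in the following range.

**Corollary 7.1 (Entropy at the balanced cutoff).** Let $f(x)=-x\log x$. Suppose that $8\le s\le\min\{d/2,\sqrt N\}$ and $\Delta=N^{-1/2}\ge4s/d^2$. Then, for $\delta\le1/8$ and with absolute constants,

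$$
\mathcal Q_\delta(f)\asymp\frac{s+\sqrt{s\min\{s,t\}}\,\log N}{\sqrt N}.
$$

In particular, the minimax mean squared error has order $(s^2+s\log^2N)/N$.

The proof is in Section S5. In this range, a higher polynomial degree cannot improve the order of the risk, and neither can any other estimator.

## 8 Conclusion

Under the conditions of Theorem 3.1, the error of fixed-degree trace-polynomial estimation is determined jointly in the sample size, rank, spectral cutoff and confidence level. Complete symmetrization followed by clipping has optimal mean squared error for moments of a block with $\Delta\le1/s$. At high confidence, rare outcomes can dominate the complete statistic, and a median over enough batches to remove them loses a polynomial factor.

Our constants depend on the degree, and the results do not cover degrees that grow with $N$. It remains open whether the rate can be attained in time polynomial in $N$, $s$ and $\log(1/\delta)$. We have also not determined the rate for $\Delta\ll s/d^2$, where Remark 3.4 shows that the stabilizer structure of $P$ can be exploited.

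## References

- [AG04] S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 2004.
- [AUZ23] H. Asi, J. Ullman and L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [CP11] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.
- [DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
- [FOW26] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- [HKP20] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.
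- [HW23] J. Helsen and M. Walter. Thrifty shadow estimation: reusing quantum circuits and bounding tails. *Phys. Rev. Lett.* 131, 2023.
- [JL16] E. Joly and G. Lugosi. Robust estimation of U-statistics. *Stochastic Process. Appl.* 126, 2016.
- [Ki26] I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593.
- [Li26] Z. Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781.
- [LM19] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47, 2019.
- [LW26] J. Lee and C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248.
- [MVS24] T. Ma, K. Verchand and R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447.
- [PTTW25] A. Pelecanos, X. Tan, E. Tang and J. Wright. Beating full state tomography for unentangled spectrum estimation. arXiv:2504.02785.
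- [SCV18] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- [Se26] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
- [So26a] X. Song. Batched and complete U-statistics for trace-polynomial estimation from classical shadows. arXiv:2608.22962.
- [So26b] X. Song. Local and global risk bounds for quantum entropy estimation under projective-design measurements. arXiv:2609.29485.
- [So26c] X. Song. A frame-spread lower bound for quantum entropy estimation under fixed rank-one measurements. arXiv:2610.00270.
- [Ta95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- [Ts09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [We16] Z. Webb. The Clifford group forms a unitary 3-design. *Quantum Inf. Comput.* 16, 2016.
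- [WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.

---

# Supplementary Material

Notation is as in the main text. We write $\|\cdot\|_1$ for the trace norm.

## S1 Proof of Theorem 4.1

Put $\tau=\lfloor(t\wedge N)/4\rfloor$. If $\tau\le1$, then $t\wedge N<8$. In that case let $F$ be $\varphi$ applied to the first $N$ observations. Its variance is at most $1/4$, and its means differ by at least $3/4$, which suffices.

Assume from now on that $\tau\ge2$. Averaging over permutations, we may take $\varphi$ symmetric.

### S1.1 A kernel with a Lipschitz logarithm

For $x\in\mathcal X^{2N}$, let $\overline\varphi(x)$ be the average of $\varphi$ over the $N$-subsets of the coordinates. Define

$$
\Omega_0=\{\overline\varphi\le\sqrt\delta\},\qquad\Omega_1=\{\overline\varphi\ge1-\sqrt\delta\}.
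$$

Markov's inequality gives

$$
\mu^{2N}(\Omega_b^c)\le\sqrt\delta\le e^{-2\tau}\qquad(\mu\in\mathcal F_b).\tag{S1}
$$

Suppose that $x\in\Omega_0$ and $y\in\Omega_1$ differ in at most $\tau$ coordinates. Since $\tau\le N/4$, a uniform $N$-subset avoids those coordinates with probability at least

$$
\prod_{i=0}^{\tau-1}\frac{N-i}{2N-i}\ge3^{-\tau}.
$$

Hence $1-2e^{-2\tau}\le\overline\varphi(y)-\overline\varphi(x)\le1-3^{-\tau}$. This is impossible because $(e^2/3)^\tau>2$. The Hamming distance $d_H$ between $\Omega_0$ and $\Omega_1$ therefore exceeds $\tau$.

Set

$$
g(x)=\exp[-\min\{\tau,d_H(x,\Omega_1)\}].
$$

This function is symmetric and takes values in $[e^{-\tau},1]$. It equals $e^{-\tau}$ on $\Omega_0$ and $1$ on $\Omega_1$. Changing one coordinate changes it by a factor at most $e$.

### S1.2 Logarithms of complete U-statistics

For $2N\le m\le4N$, let $g_m$ be the average of $g$ over the $2N$-subsets of the first $m$ observations, and let $F_m=\log g_m$. Each $g_m$ is symmetric and changes by a factor at most $e$ when one observation is replaced.

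Fix any distribution $\mu$ and any $m>2N$. Let $x_{-i}$ denote the first $m$ observations with the $i$th removed, and put

$$
w_i=g_{m-1}(x_{-i})/g_m(x).
$$

The $w_i$ have average one. As multisets, $x_{-i}$ and $x_{-i'}$ differ by at most one replacement, so $w_i/w_{i'}\le e$. Thus $|\log w_i|\le1$. Exchangeability gives $\mathbb Ew_i=1$.

For $|u|\le1$ we have $e^u-1-u\ge u^2/e$. Consequently,

$$
\mathbb EF_m-\mathbb EF_{m-1}=\mathbb E(w_1-1-\log w_1)\ge e^{-1}\mathbb E(\log w_1)^2.
$$

The Efron–Stein inequality [BLM13, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ for a function $Z$ of independent observations, whenever $Z_i$ does not depend on the $i$th. Taking $Z_i=\log g_{m-1}(x_{-i})$ gives

$$
\operatorname{Var}F_m\le m\,\mathbb E(\log w_1)^2\le em(\mathbb EF_m-\mathbb EF_{m-1}).
$$

Let $\overline F=(2N)^{-1}\sum_{m=2N+1}^{4N}F_m$. The increments above are nonnegative, and $-\tau\le F_m\le0$. By convexity of the variance,

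$$
\operatorname{Var}\overline F\le\frac1{2N}\sum_{m=2N+1}^{4N}\operatorname{Var}F_m
\le2e(\mathbb EF_{4N}-\mathbb EF_{2N})\le2e\tau .
$$

This holds for every $\mu$.

### S1.3 Separation of the means

Jensen's inequality gives $\mathbb E\log g\le\mathbb EF_m\le\log\mathbb Eg$. By (S1),

$$
\mathbb E\overline F\le-\tau+\log(1+e^{-\tau})\quad(\mu\in\mathcal F_0),\qquad
\mathbb E\overline F\ge-\tau e^{-2\tau}\quad(\mu\in\mathcal F_1).
$$

The difference is at least $\tau/2$. Take $F=\overline F/\sqrt{2e\tau}$. Since $\tau\ge(t\wedge N)/6$, its means differ by at least

$$
\sqrt{(t\wedge N)/(48e)}\ge\sqrt{t\wedge N}/12.\qquad\square
$$

## S2 The minimax lower bound

We use the Bretagnolle–Huber inequality [Ts09, Lemma 2.6]. The two error probabilities of a test between two laws with Kullback–Leibler divergence $\mathrm{KL}$ sum to at least $e^{-\mathrm{KL}}/2$. Since $\delta^{1/4}/2>2\delta$ for $\delta\le1/8$,

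$$
\mathrm{KL}\le t/4\quad\Longrightarrow\quad\text{no test has both errors at most }\delta.\tag{S2}
$$

### S2.1 A family with bounded information

Assume $s\ge4$, so that $s'\ge s/2\ge2$. Fix a subprojector $P'\preceq P$ of rank $s'$. For $X\succeq0$ supported on $P'$ with $\operatorname{tr}X\le1/4$, define

$$
\rho_X=\beta P'+X+\alpha_X(I-P'),\qquad
\alpha_X=\frac{1-\beta s'-\operatorname{tr}X}{d-s'}.
$$

Since $\beta s'\le1/4$, this is a state and $1/(2d)\le\alpha_X\le2/d$. Write $\mu_X$ for its outcome law and $\mathbb E_X$ for expectation under independent sampling from it.

Suppose that $\Delta\ge4s/d^2$ and $\|X\|_{\rm op}\le\Delta/2$. Then $P\rho_XP\preceq\Delta P$. Indeed, $\beta\le\Delta/4$, and $P\ne P'$ only when $s>d/2$, in which case $\alpha_X\le2/d\le\Delta$.

For Hermitian $D$ supported on $P'$, put

$$
D^\circ=D-\frac{\operatorname{tr}D}{d-s'}(I-P'),\qquad
u_D(\phi)=\frac{\langle\phi,D^\circ\phi\rangle}{\langle\phi,\rho_X\phi\rangle}.
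$$

The map $D\mapsto u_D$ is linear. Whenever $\rho_{X+D}$ is defined, $\mu_{X+D}=(1+u_D)\mu_X$.

**Lemma S1.** $\mathbb E_Xu_D=0$ and $\mathbb E_Xu_D^2\le8\|D\|_F^2$.

*Proof.* The mean is $\operatorname{tr}D^\circ=0$. Put $z=\langle\phi,P'\phi\rangle$. Then

$$
d\langle\phi,\rho_X\phi\rangle\ge z\frac{s'}d+\frac{1-z}2.
$$

By convexity of $x\mapsto1/x$, the reciprocal of the left side is at most $2+zd/s'$. Identity (1) gives

$$
\mathbb E_\nu\langle\phi,D^\circ\phi\rangle^2=\frac{\|D^\circ\|_F^2}{d(d+1)},\qquad
\mathbb E_\nu\{z\langle\phi,D^\circ\phi\rangle^2\}
=\frac{s'\|D^\circ\|_F^2+2\operatorname{tr}\{(D^\circ)^2P'\}}{d(d+1)(d+2)}.
$$

Therefore

$$
\mathbb E_Xu_D^2\le d^2\,\mathbb E_\nu\{(2+zd/s')\langle\phi,D^\circ\phi\rangle^2\}
\le\Big(2+\frac{s'+2}{s'}\Big)\|D^\circ\|_F^2\le4\|D^\circ\|_F^2.
$$

Finally, $\|D^\circ\|_F^2=\|D\|_F^2+(\operatorname{tr}D)^2/(d-s')\le2\|D\|_F^2$, because $s'\le d-s'$. $\square$

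### S2.2 Exchanging one group of eigenvalues

**Lemma S2.** Let $X\succeq0$ be supported on $P'$, with $\operatorname{tr}X+L\theta\le1/4$. Let $W$ be a subspace of the range of $P'$ of dimension $w\ge\max\{L,s/4\}$, and let $(v_1,\dots,v_L)$ be a Haar-random orthonormal frame in $W$. Suppose that $x^0,x^1\in[0,1]^L$ have equal power sums in degrees $1,\dots,k-1$, and put

$$
D^b=\theta\sum_lx_l^bv_lv_l^*.
$$

If $\eta:=32ML^2\theta^2/s\le1/2$, then every statistic $F$ of $M$ outcomes satisfies

$$
|\mathbb E_v\mathbb E_{X+D^1}F-\mathbb E_v\mathbb E_{X+D^0}F|\le3\eta^{k/2}\sqrt{\operatorname{Var}_XF}.
$$

*Proof.* The two mixtures have densities $\Lambda_b=\mathbb E_v\prod_{i=1}^M\{1+u_{D^b}(\phi_i)\}$ with respect to $\mu_X^M$. Both have mean one. By Cauchy–Schwarz, it suffices to show that $\|\Lambda_1-\Lambda_0\|_2\le3\eta^{k/2}$.

Put $\Theta_j^b=\mathbb E_v(D^b)^{\otimes j}$, and expand the products over subsets of the $M$ observations. Terms belonging to different subsets are orthogonal, because each $u_D$ is centered. By Lemma S1, the $j$th tensor power of the map $D\mapsto u_D$ has squared operator norm at most $8^j$. Hence

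$$
\|\Lambda_1-\Lambda_0\|_2^2\le\sum_{j=1}^M\binom Mj8^j\|\Theta_j^1-\Theta_j^0\|_F^2.\tag{S3}
$$

The operator $\Theta_j^b$ commutes with $V^{\otimes j}$ for every unitary $V$ on $W$. By Schur–Weyl duality, it lies in the span of the permutation operators on $W^{\otimes j}$. Its inner products with these operators are products of the numbers $\operatorname{tr}\{(D^b)^i\}$ with $i\le j$. It follows that $\Theta_j^1=\Theta_j^0$ for $j<k$.

For the remaining terms, let $\widetilde D^b$ be an independent copy of $D^b$. Independent uniform unit vectors in $W$ satisfy

$$
\mathbb E|\langle v,\widetilde v\rangle|^{2j}=\frac{j!}{w(w+1)\cdots(w+j-1)}\le\frac{j!}{w^j}.
$$

Minkowski's inequality then gives

$$
\|\Theta_j^b\|_F^2=\mathbb E\{\operatorname{tr}(D^b\widetilde D^b)\}^j\le j!\,(L^2\theta^2/w)^j.
$$

Thus (S3) is at most $4\sum_{j\ge k}(8ML^2\theta^2/w)^j\le4\sum_{j\ge k}\eta^j\le8\eta^k$. $\square$

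### S2.3 Proof of Proposition 4.2

For $0\le i\le n$, define a diagonal matrix on the range of $P'$ by

$$
X_i=\theta\operatorname{diag}(\underbrace{x^1,\dots,x^1}_{i},\underbrace{x^0,\dots,x^0}_{n-i},0,\dots,0).
$$

The assumptions give $nL\le s/4\le s'/2$, $\operatorname{tr}X_i\le1/4$ and $\|X_i\|_{\rm op}\le\Delta/2$. Hence $\rho_{VX_iV^*}$ belongs to the parameter class for every unitary $V$ on the range of $P'$.

The target is constant on each of the two orbits $i=0$ and $i=n$. Its two values differ by

$$
\Gamma=n\Big|\sum_l\{f(\beta+\theta x_l^1)-f(\beta+\theta x_l^0)\}\Big|.
$$

If $s>d/2$, the eigenvalues on $P-P'$ do not affect this difference, because $\operatorname{tr}X_0=\operatorname{tr}X_n$.

Suppose that $\mathcal Q_\delta(f)<\Gamma/2$. Thresholding an estimator at the midpoint gives a test between the two orbits with all errors at most $\delta$.

Under (a), Lemma S1 and the inequality $\mathrm{KL}\le\chi^2$ give

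$$
\mathrm{KL}(\mu_{X_n}^N\|\mu_{X_0}^N)\le8N\|X_n-X_0\|_F^2\le t/4.
$$

This contradicts (S2).

Under (b), let $F$ be the statistic from Theorem 4.1. Let $V$ be Haar-random, and put $m_i=\mathbb E_V\mathbb E_{VX_iV^*}F$. Then

$$
m_n-m_0\ge\sqrt{t\wedge N}/12.
$$

To compare $m_i$ and $m_{i-1}$, condition on the columns of $V$ belonging to the other $n-1$ groups. The columns of group $i$ form a Haar frame in their orthogonal complement, which has dimension $s'-(n-1)L\ge s/4+L$.

Apply Lemma S2 with $M=4N$, taking for $X$ the contribution of the other groups. The variance of $F$ at this intermediate state is at most one. Moreover, $\sqrt\eta\le12L\theta/\sigma\le12/500$. Summing over $i$ gives

$$
m_n-m_0\le3n\Big(\frac{12L\theta}\sigma\Big)^k
\le3\Big(\frac{12}{500}\Big)^k\sqrt{t\wedge N}<\frac{\sqrt{t\wedge N}}{12},
$$

a contradiction. $\square$

### S2.4 Proof of the lower bound in Theorem 3.1

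We shall use the elementary bound

$$
\sqrt s\,y^j\le\sqrt r\,\Delta^j\qquad(j\ge1,\ \ 0\le y\le\min\{\Delta,1/s\}).\tag{S4}
$$

It follows from $sy^2\le\min\{s\Delta^2,\Delta\}=r\Delta^2$.

Write $p(\beta+x)=p(\beta)+\sum_{k=1}^L\widetilde a_kx^k$. Fix $x^0\in(0,1)^L$ with distinct coordinates. The map sending a vector to its first $L$ power sums has an invertible Jacobian at $x^0$, by the Vandermonde formula.

The inverse function theorem therefore gives $\kappa>0$, depending only on $L$, with the following property. For each $k\le L$ and $u\in[0,1]$, there is $x^1\in[0,1]^L$ such that

$$
\|x^1-x^0\|_2\le u,\qquad
\sum_l\{(x_l^1)^j-(x_l^0)^j\}=\kappa u\,\mathbf 1_{\{j=k\}}\quad(1\le j\le L).
$$

Whenever Proposition 4.2 applies to this pair, it gives

$$
\mathcal Q_\delta(p)\gtrsim|\widetilde a_k|\,nu\theta^k.
$$

For $\theta\le1/(4L)$, put $n_*=\lfloor\min\{s,1/\theta\}/(4L)\rfloor$. Since $s\ge4L$, we have $n_*\ge1$ and $n_*\asymp\min\{s,1/\theta\}$.

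*The first-order term.* Let $k\ge2$. Use (a) with

$$
\theta=\frac\Delta{4L},\qquad n=n_*,\qquad u=\min\Big\{1,\sqrt{\frac t{32Nn\theta^2}}\Big\}.
$$

This yields

$$
\mathcal Q_\delta(p)\gtrsim|\widetilde a_k|\min\{r\Delta^k,\ \gamma\sqrt r\Delta^{k-1}\}.\tag{S5}
$$

*The degenerate term.* Let $k\ge2$. Use (b) with

$$
\theta=c_L\min\{\Delta,\sigma\},\qquad u=1,\qquad
n=\min\{n_*,\lfloor\sqrt{t\wedge N}(c_L\sigma/\theta)^k\rfloor\}\ge1.
$$

Then $n\theta^k\gtrsim\min\{s\theta^k,\theta^{k-1},\sqrt{t\wedge N}\sigma^k\}$. Since $\sqrt N\sigma^k\ge\sigma^{k-1}$, we obtain

$$
\mathcal Q_\delta(p)\gtrsim|\widetilde a_k|\min\{r\Delta^k,\ s\sigma^k,\ \sigma^{k-1},\ \sqrt t\sigma^k\}.\tag{S6}
$$

If $\sigma\ge\min\{\Delta,1/s\}$, the entry $s\sigma^k$ in (S6) is redundant. Then (S5) and (S6) together give $\mathcal Q_\delta(p)\gtrsim|\widetilde a_k|R_k$. Otherwise, (S4) shows that

$$
\sqrt t\sigma^k=\gamma\sqrt s\sigma^{k-1}\le\gamma\sqrt r\Delta^{k-1},
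$$

and (S5) alone gives the same conclusion.

*Degree one.* Suppose that $s\le d/2$. Use (a) with $k=1$ and $\theta=\min\{\Delta,1/s\}/(4L)$, choosing $n$ and $u$ by the formulas preceding (S5). Now $n\asymp s$, so

$$
\mathcal Q_\delta(p)\gtrsim|\widetilde a_1|\min\{r\Delta,\gamma\sqrt s\}\gtrsim|\widetilde a_1|R_1.
$$

*Returning to the original coefficients.* We claim that $\beta R_j\le2R_{j+1}$ for $j\ge1$. Note that $\beta\le\min\{\Delta,1/s\}$. If $\beta\le\sigma$, the claim follows term by term from (3). If $\beta>\sigma$, the only term needing a separate bound is the degenerate one, and (S4) gives

$$
\beta\sqrt t\sigma^j\le\gamma\sqrt s\beta^j\le\gamma\sqrt r\Delta^j.
$$

This proves the claim. Since $a_j=\sum_{k\ge j}\binom kj(-\beta)^{k-j}\widetilde a_k$, we conclude that

$$
|a_j|R_j\lesssim\sum_{k\ge j}|\widetilde a_k|R_k\lesssim\mathcal Q_\delta(p).
$$

This holds for every $j\ge2$, and also for $j=1$ when $s\le d/2$. Summing over $j$ completes the proof. $\square$

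## S3 Batched and complete statistics

### S3.1 Proof of Theorem 5.1

Let $M=\lfloor N/B\rfloor$ and

$$
\theta^2=\min\Big\{\frac1{64},\ \frac s{1536M}\min\{1,\sqrt{t/B}\}\Big\}.
$$

Use the two orbits of Lemma S2 with $X=0$, $W$ equal to the range of $P'$, $L=2$, $x^0=(1/2,1/2)$ and $x^1=(1,0)$. The target on orbit $1$ exceeds that on orbit $0$ by

$$
(\beta+\theta)^k+\beta^k-2(\beta+\theta/2)^k\ge\theta^k/2,
$$

as one sees by expanding in powers of $\theta$.

Suppose that $\varepsilon<\theta^k/4$. Let $F\in[0,1]$ be the conditional probability, given one batch, that the batch estimate exceeds the midpoint of the two targets. Let $\pi_0$ be the maximum of $\mathbb EF$ on orbit $0$, and let $\pi_1$ be its minimum on orbit $1$. Both are attained by compactness.

The median exceeds the midpoint exactly when a majority of the batch estimates do. Majority voting therefore distinguishes $\mathrm{Ber}(\pi_0)^B$ from $\mathrm{Ber}(\pi_1)^B$ with both errors at most $\delta$. Since $B$ is odd, $\pi_0<1/2<\pi_1$.

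The first power sums of $x^0$ and $x^1$ agree. Apply Lemma S2 with order $2$, $\eta=128M\theta^2/s$ and $\operatorname{Var}F\le1/4$. It gives

$$
\pi_1-\pi_0\le\tfrac32\eta\le\tfrac18\min\{1,\sqrt{t/B}\}.
$$

In particular, $\pi_0\in[3/8,1/2]$. The divergence between the two Bernoulli products is at most

$$
\frac{B(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac t{15},
$$

which contradicts (S2). Hence $\varepsilon\ge\theta^k/4$. The theorem follows from $1/M\ge B/N$. $\square$

### S3.2 Proof of Theorem 5.2

Choose computational basis vectors $e_x$ in the range of $P$ and $e_y$ in its kernel. Let $\rho=e_ye_y^*$, so that $A=0$. The vector $\phi_*=(e_x+e_y)/\sqrt2$ is a stabilizer state.

There are $2^q\prod_{i=1}^q(2^i+1)$ stabilizer states [AG04]. Taking $C_k\ge4$ ensures $q\ge2$, and then

$$
\mu_\rho(\phi_*)=\frac12\prod_{i=1}^q(2^i+1)^{-1}\ge2^{-1-q(q+3)/2}\ge e^{-2q^2}.
$$

The corresponding projected shadow is $Y_*=\frac{d+1}2e_xe_x^*-P$. It has one eigenvalue $z=(d-1)/2$ and $s-1$ eigenvalues equal to $-1$.

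Consider one batch of size $M=\lfloor N/B\rfloor$, and condition on its first $k$ outcomes being $\phi_*$. Then

$$
\binom Mk\widehat T^U_{k,M}=\operatorname{tr}(Y_*^k)+Z,
$$

where

$$
Z=\sum_{j=1}^k\binom kj\sum_{\substack{S\subset\{k+1,\dots,M\}\\|S|=j}}
h_k(\underbrace{Y_*,\dots,Y_*}_{k-j},(Y_i)_{i\in S}).
$$

The remaining shadows have mean zero. Hence the terms of $Z$ are centered, and terms with different sets $S$ are orthogonal.

After a cyclic rotation, each trace in a term of order $j$ has the form $\operatorname{tr}(V_1Y_{i_1}\cdots V_jY_{i_j})$. The $V_l$ are powers of $Y_*$ of total degree $k-j$. Apply the first inequality of (2) to $Y_{i_j}$, and then the second to each of the other shadows. The second moment of this trace is at most

$$
3(3s)^{j-1}\|V_1\|_F^2\prod_{l\ge2}\|V_l\|_{\rm op}^2\le(3s)^jz^{2(k-j)}.
$$

The same bound holds for the average $h_k$. Therefore

$$
\mathbb EZ^2\le4^kz^{2k}\sum_{j=1}^k(3sM/z^2)^j.
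$$

We have $sM/z^2\le16N/d\le16/C_k$. For large enough $C_k$, it follows that

$$
\mathbb EZ^2\le z^{2k}/32,\qquad\operatorname{tr}(Y_*^k)\ge z^k-s\ge z^k/2,\qquad z^k\ge4M^k.
$$

By Chebyshev's inequality, $\widehat T^U_{k,M}\ge z^k/(4M^k)\ge1$ with conditional probability at least $1/2$.

Each batch thus gives a value at least $1$ with probability at least $e^{-2kq^2}/2>e^{-3kq^2}$. All $B$ batches do so with probability greater than $e^{-3kBq^2}\ge\delta$. $\square$

## S4 The minimax upper bound

### S4.1 Accurate averages on a large subset

We use Talagrand's inequality for control by several points [Ta95, Section 3.1]. Let $\Omega$ be an event in a product probability space, and let $\ell\ge2$ be an integer. For a point $x$, let $\operatorname{dist}_\ell(x)$ be the minimum, over $y^1,\dots,y^\ell\in\Omega$, of the number of coordinates $i$ with $x_i\notin\{y_i^1,\dots,y_i^\ell\}$. Then

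$$
\Pr\{\operatorname{dist}_\ell\ge v\}\le\ell^{-v}\Pr(\Omega)^{-\ell}.
$$

**Lemma S3.** Let $Z_1,\dots,Z_K$ be independent copies of a centered, finitely supported vector in a real Euclidean space. Suppose that $\mathbb E\|Z_1\|^2\le u^2$, and that $\mathbb E\langle v,Z_1\rangle^2\le w^2$ for all unit vectors $v$. For every integer $\ell\ge2$, with probability at least $1-4\ell^{-K/8}$, there is $S\subset[K]$ with $|S|\ge7K/8$ such that

$$
\Big\|\sum_{b\in T}Z_b\Big\|\le\ell^2(2\sqrt Ku+Kw)\qquad\text{for all }T\subset S.
$$

*Proof.* Let $Z^*=\max_{T\subset[K]}\|\sum_{b\in T}Z_b\|$, and let $\epsilon_b$ be independent random signs. Symmetrization and contraction [BLM13, Chapter 11] give

$$
\mathbb EZ^*\le\mathbb E\sup_{\|v\|\le1}\sum_b|\langle v,Z_b\rangle|
\le Kw+2\mathbb E\Big\|\sum_b\epsilon_bZ_b\Big\|\le Kw+2\sqrt Ku=:\xi.
$$

The event $\Omega=\{Z^*\le\ell\xi\}$ has probability at least $1-1/\ell$, so $\Pr(\Omega)^{-\ell}\le4$.

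By Talagrand's inequality, with the stated probability there are $\ell$ points of $\Omega$ such that at least $7K/8$ of the observed coordinates agree with one of them. Let $S$ be this set of coordinates. Any $T\subset S$ splits into $\ell$ parts, each agreeing with one point of $\Omega$. The sum over each part has norm at most $\ell\xi$. $\square$

### S4.2 Proof of Proposition 6.1

In this proof, constants may depend on $j$ and $C_0$. Since $t>2$, we have $K\le12t$. Thus $m\ge1$, $mK\asymp N$ and $m^{-1/2}\lesssim\gamma$.

Both $G^\flat$ and $G-G^\flat$ have Frobenius norm at most $\|G\|_F$. The number of singular values removed also gives

$$
\|G^\flat\|_{\rm op}\le\frac a\gamma\|G\|_F,\qquad
\|G-G^\flat\|_1\le\frac\gamma a\|G\|_F.\tag{S7}
$$

Let $\Pi_i=(H_{i+1}+D)\cdots(H_j+D)$, with $\Pi_j$ the identity. Then $\|\Pi_i\|_{\rm op}\lesssim\lambda^{j-i}$.

*The good event.* Fix $i$ and $T_1,\dots,T_{i-1}$, and condition on the first $i-1$ groups. The matrix $G=G_{i-1}$ is then fixed. Let $\overline E_b$ be the centered mean of block $b$ in group $i$.

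Apply Lemma S3 first to $G^\flat\overline E_b$. By (2), we may take

$$
u^2=3s\|G\|_F^2/m,\qquad w^2=3\|G^\flat\|_{\rm op}^2/m.
$$

Apply it next to the scalars $\operatorname{Re}\operatorname{tr}(G^\flat\overline E_b\Pi_i)$, with $u^2=w^2=3\|G\|_F^2\|\Pi_i\|_{\rm op}^2/m$.

Intersect the two resulting subsets. Outside an event of probability $8\ell^{-K/8}$, we obtain a set $S_i=S_i(T_1,\dots,T_{i-1})$ of size $3K/4$ such that every $T\subset S_i$ of size $K/2$ satisfies

$$
\|G^\flat(\overline Y_{i,T}-A)\|_F\lesssim\ell^2a\|G\|_F,\qquad
|\operatorname{Re}\operatorname{tr}\{G^\flat(\overline Y_{i,T}-A)\Pi_i\}|\lesssim\ell^2\gamma\|G\|_F\lambda^{j-i}.\tag{S8}
$$

The first bound uses (S7) and $a\ge\sigma$.

There are at most $j2^{jK}$ choices of $i,T_1,\dots,T_{i-1}$. Choose $\ell$, depending only on $j$, so that $8j2^{jK}\ell^{-K/8}\le e^{-K}\le\delta$. With probability at least $1-\delta$, all the sets $S_i$ exist. We work on this event, and call $(T_1,\dots,T_j)$ *admissible* if $T_i\subset S_i(T_1,\dots,T_{i-1})$ for every $i$.

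*Admissible sequences.* Put $J=A-H-D$. With $G=G_{i-1}$, recursion (4) gives

$$
G_i-G(H_i+D)=G^\flat(\overline Y_{i,T_i}-A)+G^\flat J-(G-G^\flat)D.\tag{S9}
$$

For an admissible sequence, (S7) and (S8) bound the Frobenius norm of each term on the right by $O(a\|G\|_F)$. By induction, $\|G_i\|_F\lesssim\lambda^i\|G_0\|_F$.

Now multiply (S9) by $\Pi_i$ and take the real part of the trace. The first term is bounded by (S8). The other two are bounded in absolute value by

$$
\|G\|_F\|J\|_F\|\Pi_i\|_{\rm op}
\qquad\text{and}\qquad
\|G-G^\flat\|_1\|D\|_{\rm op}\|\Pi_i\|_{\rm op}.
$$

Each of the three is $O(\gamma\|G\|_F\lambda^{j-i})$. Hence

$$
|\operatorname{Re}\operatorname{tr}(G_i\Pi_i)-\operatorname{Re}\operatorname{tr}(G_{i-1}\Pi_{i-1})|\lesssim\gamma\|G_0\|_F\lambda^{j-1}.
$$

Summing over $i$ shows that $\operatorname{Re}\operatorname{tr}G_j$ satisfies the asserted bound for every admissible sequence.

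*The max–min operations.* Suppose that $|S^*|=3K/4$, and that $g(T)$ lies in a given interval for all $T\subset S^*$ of size $K/2$. Then $\mathsf M_Tg$ lies in that interval. The lower bound follows by choosing $S=S^*$. The upper bound follows because every set of size $3K/4$ meets $S^*$ in at least $K/2$ indices.

Applying this observation to $T_j,T_{j-1},\dots,T_1$ in turn proves the proposition. $\square$

### S4.3 A pilot estimator

Let $\mathcal A=\{H:0\preceq H\preceq\Delta P,\ \operatorname{tr}H\le1\}$. Its elements have Frobenius norm at most $\sqrt r\Delta$.

**Lemma S4.** There is an absolute constant $C$ such that, if $N\ge C(s+t)$, some estimator $H\in\mathcal A$ has the following property for every $A\in\mathcal A$. With probability at least $1-\delta$, we can write $A-H=D+J$ with Hermitian $D,J$ satisfying

$$
\|D\|_{\rm op}\le\min\{C\sigma,\Delta\},\qquad\|D\|_1\le2,\qquad
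\|D\|_F\le2\sqrt r\Delta,\qquad\|J\|_F\le C\gamma.
$$

*Proof.* Put $h=\lfloor t/s\rfloor$. Let $\mathcal V$ be the set of Hermitian $s\times s$ matrices of rank at most $h+1$ and Frobenius norm one. For Hermitian $X$, the norm

$$
\|X\|_{\mathcal V}=\sup_{V\in\mathcal V}|\operatorname{tr}(VX)|
$$

is the Euclidean norm of its $h+1$ largest singular values, padded with zeros if necessary.

The real $n\times n$ matrices of rank at most $v$ and Frobenius norm one have an $\epsilon$-net of size at most $(9/\epsilon)^{(2n+1)v}$ [CP11, Lemma 3.1]. Represent complex matrices by real matrices of twice the size and rank. It follows that $\mathcal V$ contains a $1/4$-net $\mathcal N$ with $\log|\mathcal N|=O\{(h+1)s\}=O(s+t)$.

The difference between $V\in\mathcal V$ and its nearest net point is a sum of two Hermitian matrices of rank at most $h+1$, each of Frobenius norm at most $1/4$. Therefore

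$$
\|X\|_{\mathcal V}\le2\max_{V\in\mathcal N}|\operatorname{tr}(VX)|.
$$

By (2) and a union bound, scalar medians of means with $O(s+t)$ blocks estimate all the numbers $\operatorname{tr}(VA)$, $V\in\mathcal N$, within $O\{\sqrt{(s+t)/N}\}$, with probability at least $1-\delta$. Let $H\in\mathcal A$ minimize the largest discrepancy from these estimates. On that event,

$$
\|A-H\|_{\mathcal V}\lesssim\sqrt{(s+t)/N}.
$$

Let $J$ be the spectral part of $A-H$ belonging to its $h$ eigenvalues of largest modulus, or all of $A-H$ if $h\ge s$. Let $D$ be the remainder. Since $s+t\le2(h+1)s$,

$$
\|D\|_{\rm op}\le\|A-H\|_{\mathcal V}/\sqrt{h+1}\lesssim\sigma.
$$

If $h=0$, then $J=0$. Otherwise $t\ge s$, and $\|J\|_F\le\|A-H\|_{\mathcal V}\lesssim\gamma$. The other bounds on $D$ follow from the same bounds on $A-H$. $\square$

### S4.4 Proof of the upper bound in Theorem 3.1

Replacing $N$ or $\delta$ by a fixed fraction changes $\sigma$, $\gamma$ and $R_k$ by bounded factors. We may therefore split the sample in half, take union bounds over a bounded number of estimators, and treat each moment $\operatorname{tr}(A^k)$ separately.

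Fix a small constant $c\in(0,1)$ depending on the degree. If $R_k\ge c\,r\Delta^k$, the zero estimator suffices. Otherwise (3) gives $\gamma\le c\sqrt r\Delta\le c$ and $\min\{\sqrt t\sigma^k,\sigma^{k-1}\}\le c$. The latter implies $\sigma^k\le c$. For small enough $c$, the sample-size requirements of Proposition 6.1 and Lemma S4 are then met.

*Case 1: $k=1$ or $\Delta\le\sigma$.* Apply Proposition 6.1 with

$$
j=k,\qquad G_0=P,\qquad H=H_1=\dots=H_k=0,\qquad D=A,\qquad a=\lambda=\max\{\sigma,\Delta\}.
$$

The error is $O(\gamma\sqrt s\,a^{k-1})=O(\sqrt t\sigma^k)$. In this case $\sigma^{k-1}\ge r\Delta^k$. Since we have assumed $R_k<r\Delta^k$, formula (3) gives $R_k\ge\sqrt t\sigma^k$, as required.

*Case 2: $k\ge2$ and $\Delta>\sigma$.* Compute the pilot $H$ from one half of the sample. Condition on that half, assuming that the conclusion of Lemma S4 holds. Put $A'=H+D=A-J$. Then $\|A'\|_{\rm op}\le2\Delta$ and $\|A'\|_F\le3\sqrt r\Delta$, so

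$$
|\operatorname{tr}(A^k)-\operatorname{tr}(A'^k)|
\le\sum_{i=0}^{k-1}|\operatorname{tr}(A^iJA'^{\,k-1-i})|\lesssim\gamma\sqrt r\Delta^{k-1}.
$$

A second telescoping identity gives

$$
\operatorname{tr}(A'^k)=\operatorname{tr}(D^k)+\sum_{i=0}^{k-1}\operatorname{Re}\operatorname{tr}\{HD^i(H+D)^{k-1-i}\}.
$$

Estimate each term of the sum from the other half of the sample. Use Proposition 6.1 with $j=k-1$, $G_0=H$, $H_l\in\{0,H\}$, $a\asymp\sigma$ and $\lambda\asymp\Delta$. Each error is

$$
O(\gamma\|H\|_F\Delta^{k-2})=O(\gamma\sqrt r\Delta^{k-1}).
$$

It remains to treat $\operatorname{tr}(D^k)$. If $\sqrt t\sigma\le1$, use Proposition 6.1 with the same centering $H$ and with $j=k$, $G_0=P$, $H_l=0$ and $a=\lambda\asymp\sigma$. The error is $O(\sqrt t\sigma^k)$. If $\sqrt t\sigma>1$, estimate this term by zero. The error is then at most

$$
\|D\|_1\|D\|_{\rm op}^{k-1}\lesssim\sigma^{k-1}.
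$$

In both situations the total error is $O(R_k)$. $\square$

## S5 Proof of Corollary 7.1

The assumptions give $\Delta\le1/s\le1/8$, $r=s$ and $\sigma=\sqrt s\Delta$.

*Upper bound.* For $0\le x\le\Delta$,

$$
0\le f(x)-x\log(1/\Delta)\le\Delta/e.
$$

Theorem 3.1 estimates $\operatorname{tr}A$ with error $O(R_1)=O\{\sqrt{s\min\{s,t\}/N}\}$. Multiplying this estimate by $\log(1/\Delta)$ and adding the approximation error $s\Delta/e$ gives the upper bound.

*First lower bound.* Apply Proposition 4.2(b) with

$$
L=k=2,\qquad x^0=(\tfrac12,\tfrac12),\qquad x^1=(1,0),\qquad\theta=c_2\Delta,\qquad n=\lfloor s/8\rfloor.
$$

Its conditions hold because $\theta\le c_2\sigma$ and $n\theta^2/(c_2\sigma)^2=n/s\le1$. Since $f''\le-1/\Delta$ on $(0,\Delta]$,

$$
|f(\beta+\theta)+f(\beta)-2f(\beta+\theta/2)|\ge\frac{\theta^2}{4\Delta}.
$$

Therefore $\mathcal Q_\delta(f)\gtrsim s\Delta=s/\sqrt N$.

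*Second lower bound.* Apply Proposition 4.2(a) with

$$
L=1,\qquad x^0=0,\qquad x^1=\tfrac12\sqrt{\min\{1,t/s\}},\qquad\theta=\Delta/2,\qquad n=\lfloor s/4\rfloor.
$$

Here $Nn\theta^2(x^1)^2\le t/64$. On $(0,\Delta]$ we have $f'\ge\log(1/\Delta)-1\ge\frac14\log N$. Hence

$$
\mathcal Q_\delta(f)\gtrsim\frac{\sqrt{s\min\{s,t\}}\,\log N}{\sqrt N}.
$$

The two lower bounds prove the quantile formula. Taking $\delta=1/8$ and using Markov's inequality gives the lower bound on the mean squared error. The matching upper bound is [So26a, Corollary 7.1]. $\square$
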